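# The Price of Common Start Times in School Bus Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many buses a district can lose by keeping the same school start times across $k$ scenarios. With constant transition times, a large district loses at most a factor of about two, while running all the scenario fleets side by side would lose a factor of $k$. We show that when transition times are distances in a planar grid, the second bound is the right one. If only the number of routes varies between scenarios, the worst-case loss is $\Theta(k)$. If each school has one route and only its length varies, the loss lies between $\Omega(k/\log^2 k)$ and $O(k/\log k)$. It follows that every relaxation that links the scenarios only through time-indexed start time variables has integrality gap $\Omega(k)$.

## 1. Introduction

School districts stagger start times so that one bus can serve several schools. Families plan around these times, which therefore stay in place for years while enrollment and traffic change. Zeng, Chopra and Smilowitz [14] model this with a robust version of the school bus scheduling problem (SBSP). Start times are chosen once, and buses are then scheduled separately in each of $k$ scenarios. Under constant transition times, their rounding guarantee depends only logarithmically on $k$.

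That guarantee compares one robust plan with another. It does not say what the commitment to common start times costs.

**Problem 1 (Price of robustness).** *Suppose that each of $k$ scenarios can be served by $Z$ buses if it may choose its own school start times. How large can the required fleet be, as a multiple of $Z$, if all scenarios must use the same start times?*

We study this problem with location-dependent transition times, and obtain three results.

1. When scenarios differ only in the number of routes at each school, the worst-case price is $\Theta(k)$. The lower bound holds on a grid with the $L_1$ distance, the geometry of the experiments in [14]. Up to a constant factor, no method improves on operating the fleets of all scenarios at once.

2. The logarithmic dependence on $k$ in [14] cannot be extended to such transition times. Even an exact convex hull description of every scenario leaves an integrality gap of $\Omega(k)$.

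3. When every school has one route and only its length varies, the price is $\Omega(k/\log^2k)$ in the worst case. It is nevertheless sublinear: we give an algorithm that loses a factor of $O(k/\log k)$.

Section 2 discusses earlier work, and Section 3 gives the model and some simple bounds. Sections 4 and 5 treat the two kinds of uncertainty. Section 6 describes limitations and open questions.

## 2. Literature Review

### 2.1 School Bus Scheduling

The closest work is [14], which gives a time-indexed formulation and a randomized rounding algorithm for the SBSP and its robust version. For location-dependent transition times it offers a heuristic and numerical evidence, and it leaves their better treatment to future work. Its robust experiments perturb the number of routes and the route lengths, the two cases that we separate here. Start time optimization has also been studied with equity objectives [2] and applied in Boston [3].

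### 2.2 Consistent Routing and Scheduling over Scenarios

Common visit times across days or scenarios appear in consistent vehicle routing [6, 9] and in time window assignment [8]. That literature concentrates on solution methods and computational comparisons. We know of no worst-case bound there on the extra fleet in terms of the number of scenarios. We borrow the phrase "price of robustness" from Bertsimas and Sim [4], who use it in a different model.

Feuerstein et al. [5] study machine scheduling over explicit scenarios and relate it to vector scheduling, which has guarantees polylogarithmic in $k$. For $n$ points in the plane, committing to one visiting *order* for all subsets loses only $O(\log n)$ in tour length [11]. Our results show that committing to visiting *times* can cost far more in fleet size.

Our analysis uses two known ideas. A bounded potential can change little at most scales, as in coarse differentiation [10]. Conditioning on an event that is not too rare can bias an average only slightly, as in information-theoretic bounds on selection bias [12, 13]. To our knowledge, the tournament construction to which we apply them is new.

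## 3. The Robust SBSP with Transition Times

### 3.1 Preliminaries

Let $\mathcal S$ be a set of $n$ schools, located in a metric space with integer distances $d$. Several schools may share a location. Let $\Pi$ be a set of $k\ge2$ scenarios. Each scenario specifies at most $R_{max}$ routes for each school. A route $i$ of school $s$ begins at a point $a_i$, ends at $s$, and has integer length $r_i\ge\max\{1,d(a_i,s)\}$.

School $s$ receives a start time $t_s\in[T]=\{1,\dots,T\}$, and its routes receive arrival times $\tau_i\in[T]\cap[t_s-l_s,t_s]$. Route $j$ can *follow* route $i$ of school $s$ on the same bus if

$$\tau_j-\tau_i\ge d(s,a_j)+r_j.$$

By the triangle inequality this relation is transitive, so deleting routes from a bus preserves feasibility. The constant transition model of [14] is the case of a one-point metric, with the constant included in the route lengths.

Let $z_\pi(t)$ be the fewest buses that serve scenario $\pi$ under start times $t$. Define

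$$Z=\max_\pi\min_t z_\pi(t),\qquad OPT_{rob}=\min_t\max_\pi z_\pi(t).$$

The *price of robustness* is $OPT_{rob}/Z$. On any bus, the routes after the first have total length less than $T$. Hence the routes of each scenario satisfy

$$\sum_i\min\{r_i,T\}\le 2ZT.\tag{1}$$

In our lower bounds, $l_s=0$ and every route is a *loop*, meaning that it begins at its own school. Windows of length $l$ weaken these bounds by a factor of at most $l+1$. To see this, deal the routes of each bus cyclically to $l+1$ buses. Every connection gains at least $l$ units of slack, so all arrivals can be moved to the start times.

### 3.2 Two Baselines and an Example

The first baseline is an application of the rounding analysis in [14].

**Proposition 1.** *With constant transition times, $OPT_{rob}\le 2Z+2\sqrt{R_{max}\ln(2kT)Z}+R_{max}\ln(2kT)$.*

**Proof.** Draw the start times independently and uniformly, and let each route arrive when its school starts. By (1), the expected number of routes operating in a given slot and scenario is at most $2Z$. This number is a sum of independent variables in $[0,R_{max}]$. By the Chernoff bound, it exceeds $2Z+\varepsilon$ with probability at most $\exp(-\varepsilon^2/((4Z+\varepsilon)R_{max}))$, which is at most $1/(2kT)$ for the stated excess. The fleet equals the largest overlap, so a union bound completes the proof. $\square$

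**Proposition 2.** *Suppose that for each school, its route set in some scenario contains its route sets in all the others. Then $OPT_{rob}\le kZ$ in every metric.*

**Proof.** Assign each school to such a scenario. Take an optimal schedule for each scenario, and keep only the schools assigned to it. Together these schedules use at most $kZ$ buses and serve every route of every scenario. $\square$

The next example shows that Proposition 1 fails once travel matters.

**Example.** Place $k$ towns on a line at spacing $k$, each with $k$ schools at one point, and let $T=3k^2$. Each school has one loop. In scenario $\pi$, the loops of town $\pi$ have length $k$ and all others have length 1. One bus can serve any single scenario.

Suppose that $z$ buses suffice under common start times. Divide $[T]$ into $3k$ blocks of $k$ slots. Because of scenario $\pi$, at most $z$ schools of town $\pi$ start in one block, so each town appears in at least $k/z$ blocks. Because of the distances, at most $z$ towns appear in one block. Thus $k^2/z\le 3kz$, and $z\ge\sqrt{k/3}$.

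One scenario forces a town's start times apart, and every other scenario must then keep a bus in that town. We now repeat this effect at many scales.

## 4. Uncertainty in the Number of Routes

**Theorem 1 (Linear Price of Robustness).** *There is a constant $c>0$ such that, for every $k$, some instance on the $L_1$ grid has $OPT_{rob}\ge ckZ$. All its routes are loops of length 1, every school has between $1$ and $k^2$ routes in every scenario, and $\log n$ and $\log T$ are $O(\log^{11}k)$.*

Proposition 2 applies whenever scenarios differ only in the number of identical routes at each school. The worst-case price for this kind of uncertainty is therefore $\Theta(k)$.

In the construction, the scenarios play a knockout tournament, and there is one school for each possible course of the tournament. The longer a scenario survives, the more routes it has at that school. Each scenario wins rarely, so it is cheap to serve alone. Under common start times, however, we show that the entrants of each round need on average almost as many buses as its survivors. The needs of the winners are thus passed back to all scenarios.

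### 4.1 Tournament Instances

A *round* has parameters $\lambda,q\ge2$, both powers of two, and a set $A\subseteq\Pi$ of entrants whose size is divisible by $\lambda^2q$. Split $A$ by any fixed rule into $\lambda^2$ equal *pools*, and split each pool into $q$ equal *teams*. The round consists of $\lambda$ *sessions*. Each session decides $\lambda$ prescribed pools by naming one winning team in each, and every pool is decided once. The $|A|/q$ members of the winning teams are the *survivors*.

A *tournament* is a sequence of rounds. All of $\Pi$ enters the first round, and the survivors of each round enter the next. Its tree has one node for each history of sessions, so a node at which a session is played has $m=q^\lambda$ children. Note that $m$ is a perfect square. Each leaf holds the same number of schools. We write $n_v$ for the number of schools below node $v$.

Each node has a *scale* $\delta_v\ge1$, a power of two that depends only on its depth. We require $\delta_v\ge2\sqrt m\,\delta_{v'}$ for the children $v'$ of $v$, and that the scale of the root divides $T$.

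Node $v$ occupies a square of $\delta_v\times\delta_v$ grid points. The squares of its children lie inside it. Their lower left corners form a $\sqrt m\times\sqrt m$ array with spacing $2\delta_{v'}$, beginning at the lower left corner of $v$. The schools of a leaf lie at its lower left corner. This layout has two properties.

- **(L1)** Schools below different children of $v$ are more than $\delta_{v'}$ apart.
- **(L2)** Any set of schools lies on a walk of length at most $\sum_v 4m\delta_{v'}$, summed over the internal nodes $v$ that have a school of the set below them.

For (L2), traverse the array of corners at each such node row by row, return the same way, and splice these closed walks together.

We bound $Z$ by using *convoys*. Suppose that a set of schools has at most $h$ loops each and lies on a walk. Suppose also that the length of the walk, plus the longest loop of each school, totals at most $MT$ for an integer $M$. Then $h$ buses moving together serve the set in time $MT$. Cutting this schedule into $M$ parts and shifting each part into $[T]$ gives a schedule with $Mh$ buses.

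### 4.2 Analysis of One Round

Fix arbitrary common start times $t$. For each node $v$, divide $[T]$ into consecutive blocks of $\delta_v$ slots. A *cell* $e$ consists of a node $v$ and one of its blocks. We identify it with the set of schools below $v$ that start in that block, and we discard empty cells. The cells at each depth partition $\mathcal S$ and refine the cells at the previous depth.

Two routes *conflict* if neither can follow the other. For a cell $e$ at node $v$, define:

- $\theta(e)=|e|/\delta_v$, the average number of schools starting per slot;
- $w_\pi(e)$, the largest number of pairwise conflicting routes of scenario $\pi$ at schools of $e$;
- $N(e)$, the size of a largest subset of $e$ in which all pairs satisfy $|t_s-t_{s'}|\le d(s,s')$.

Both $w_\pi$ and $N$ are monotone under inclusion, and $w_\pi(e)\le z_\pi(t)$. Some slot holds at least $\theta(e)$ schools of $e$, so $N(e)\ge\max\{1,\theta(e)\}$. All loops at the schools counted by $N(e)$ conflict pairwise. Hence

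$$w_\pi(e)\ge hN(e)\quad\text{if $\pi$ has at least $h$ routes at each school of $e$.}\tag{2}$$

For a parameter $H$, fixed later, put

$$Y(e)=\frac{N(e)}{\theta(e)}\ge1,\qquad g_\pi(e)=\min\Big\{1,\frac{w_\pi(e)}{H\theta(e)}\Big\}.$$

Thus $g_\pi(e)$ compares the buses that $\pi$ needs in $e$ with the load of $H$ units of work at every school of $e$. For $B\subseteq\Pi$, let $g(B,e)$ be the average of $g_\pi(e)$ over $\pi\in B$.

All expectations below refer to a uniformly random school and the nested sequence of cells that contain it.

**Lemma 1.** *Along this sequence, $Y$ and each $g_\pi$ are supermartingales. Moreover, for the first cell $e_{root}$ of the sequence,*

$$z_\pi(t)\ge\frac{Hn}{T}\,\mathbb E[g_\pi(e_{root})].\tag{3}$$

**Proof.** Let $F$ be $N$ or $w_\pi$, and let $e$ be a cell at an internal node $v$. Its block splits into $\delta_v/\delta_{v'}$ blocks of the next scale. Subcells with the same block belong to different children. By (L1), the distance between schools of two such subcells exceeds the difference of their start times. The sets attaining $F$ in these subcells can therefore be united, so their values sum to at most $F(e)$.

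Summing over blocks gives $\delta_{v'}\sum_fF(f)\le\delta_vF(e)$, where $f$ ranges over the subcells of $e$. Equivalently,

$$\sum_f\frac{|f|}{|e|}\cdot\frac{F(f)}{\theta(f)}\le\frac{F(e)}{\theta(e)}.$$

So $F/\theta$ is a supermartingale. Since $\min\{1,x/H\}$ is concave and nondecreasing in $x$, so is $g_\pi$.

Finally, there are at most $T/\delta_{root}$ cells at the root, and each contributes at most $\delta_{root}\,z_\pi(t)/(Hn)$ to $\mathbb E[g_\pi(e_{root})]$. This gives (3). $\square$

Lemma 1 concerns a fixed scenario. The next lemma shows that almost the same inequality holds when the scenarios at the end of a round are restricted to its survivors.

**Lemma 2 (One Round).** *Let a round with parameters $\lambda,q$ and entrants $A$ begin at node $v_0$, and let $e_0$ be a cell at $v_0$. Suppose that $\Gamma>1$ satisfies $\ln\Gamma\le\lambda$ and the following conditions.*

*(a) $n_v\le\Gamma\delta_v$ at every node where a session of the round is played.*

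*(b) Every $\pi\in A$ has at least $H/\Gamma$ routes at every school below $v_0$.*

*For a uniformly random school of $e_0$, let $e_1,\dots,e_\lambda$ be its cells after each session and let $A'$ be the survivors. Then*

$$g(A,e_0)\ge\mathbb E[g(A',e_\lambda)]-5\sqrt{\frac{\ln\Gamma}{\lambda}}.$$

**Proof.** Write $\theta_i,N_i,Y_i$ for the values at $e_i$. If $Y_0\ge\Gamma$, then (2) and (b) give $g(A,e_0)=1$, and we are done. Assume $Y_0<\Gamma$. Lemma 1 and (a) then give

$$\mathbb E[Y_i]\le\Gamma\ \text{ for all } i,\qquad N_0=Y_0\theta_0\le\Gamma^2.\tag{4}$$

*Step 1: the rate $\theta$ seldom drops.* Let $\Delta_i=\max\{0,\ln(\theta_{i-1}/\theta_i)\}$ and $Q_i=Y_i/Y_{i-1}$. We have $\theta=N/Y$, $N_i\le N_{i-1}$, and $\ln x\le2(\sqrt x-1)$. Hence

$$\Delta_i\le\ln(N_{i-1}/N_i)+2\big|\sqrt{Q_i}-1\big|.$$

By (4), the first terms sum to at most $2\ln\Gamma$. Lemma 1 gives $\mathbb E[Q_i]\le1$, so

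$$\mathbb E\big[(\sqrt{Q_i}-1)^2\big]\le2-2\,\mathbb E\big[\sqrt{Q_i}\big]\le-\mathbb E[\ln Q_i].$$

The right-hand sides sum to $\ln Y_0-\mathbb E[\ln Y_\lambda]\le\ln\Gamma$. By the Cauchy–Schwarz inequality,

$$\sum_{i=1}^\lambda\mathbb E[\Delta_i]\le2\ln\Gamma+2\sqrt{\lambda\ln\Gamma}\le4\sqrt{\lambda\ln\Gamma}.\tag{5}$$

Since $w_\pi(e_{i-1})\ge w_\pi(e_i)$, we also have, for every scenario and every outcome,

$$g_\pi(e_{i-1})\ge\exp(-\Delta_i)\,g_\pi(e_i)\ge g_\pi(e_i)-\Delta_i.\tag{6}$$

*Step 2: a cell says little about the next winners.* Let $G_i\subseteq A$ be the union of the pools decided in session $i$, and let $W_i\subseteq G_i$ be the union of their winning teams. Put

$$X_i=g(W_i,e_{i-1})-g(G_i,e_{i-1}).$$

Fix a possible value $e$ of $e_{i-1}$, at node $v$. For a school drawn uniformly from *all* schools below $v$, the $\lambda$ winning teams are independent and uniform. Under that distribution, $g(W_i,e)$ is an average of $\lambda$ independent variables in $[0,1]$, with mean $g(G_i,e)$. By Hoeffding's lemma [7], the moment generating function of its deviation at $\beta$ is at most $\exp(\beta^2/(8\lambda))$.

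Restricting the school to $e$ multiplies probabilities by at most $n_v/|e|\le\Gamma/\theta(e)\le\Gamma Y(e)$. Averaging over $e$, and using Jensen's inequality and (4), we obtain

$$\exp(\beta\,\mathbb E[X_i])\le\mathbb E[\exp(\beta X_i)]\le\Gamma^2\exp\big(\beta^2/(8\lambda)\big).$$

The choice $\beta=4\sqrt{\lambda\ln\Gamma}$ gives

$$\mathbb E[X_i]\le\sqrt{(\ln\Gamma)/\lambda}.\tag{7}$$

*Step 3: combining the bounds.* The set $G_i$ is fixed, and $W_i$ is determined by $e_i$. Therefore

$$\begin{aligned}
g(G_i,e_0)&\ge\mathbb E[g(G_i,e_{i-1})]&&\text{by Lemma 1}\\
&=\mathbb E[g(W_i,e_{i-1})]-\mathbb E[X_i]\\
&\ge\mathbb E[g(W_i,e_i)]-\mathbb E[X_i]-\mathbb E[\Delta_i]&&\text{by (6)}\\
&\ge\mathbb E[g(W_i,e_\lambda)]-\mathbb E[X_i]-\mathbb E[\Delta_i]&&\text{by Lemma 1.}
\end{aligned}$$

The sets $G_i$ partition $A$ into equal parts, and the sets $W_i$ partition $A'$ into equal parts. Averaging over $i$ and applying (5) and (7) proves the lemma. $\square$

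### 4.3 The Linear Lower Bound

**Proof of Theorem 1.** For $j\ge1$, let $\lambda_j$ be the least power of two that is at least $400j^5$. Fix a power of two $k_0$ such that $k_02^j\ge2\lambda_j^2$ for all $j\ge1$. It suffices to treat $k=k_02^J$ with $J\ge1$. Other values of $k$ follow by repeating scenarios and decreasing $c$, since the price is always at least 1.

*The instance.* Number the rounds $J,J-1,\dots,1$ in order of play. Round $j$ has parameters $\lambda_j$ and $q=2$, so it has $k_02^j$ entrants. Each leaf holds one school.

A node created by a session of round $j$ has scale $\delta_v=n_v/4^{j-1}$, and the root has scale $n/4^J$. Leaves have scale 1. The ratio of the scales of a parent and its child is $m$ or $m/4$, which is at least $2\sqrt m$. Set

$$T=n/2^J,\qquad H=4^J.$$

For a school $s$, let $A_j(s)$ be the entrants of round $j$ in its history, and let $A_0(s)$ be the final survivors. Scenario $\pi$ has $H/4^j$ unit loops at $s$, where $j$ is the least index with $\pi\in A_j(s)$. Thus every school has between $1$ and $H\le k^2$ routes, and $\log_2n=\sum_{j\le J}\lambda_j^2=O(J^{11})$.

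*Each scenario alone needs $O(H)$ buses.* Fix $\pi$ and let $S_j=\{s:\pi\in A_j(s)\}$. These sets increase with $j$. An entrant survives a round in exactly half of its outcomes, so $|S_j|=n2^{j-J}=2^jT$.

Consider a node $v$ at which a session of round $i$ is played. The sets $A_{i'}$ with $i'\ge i$ are already determined at $v$. So if $v$ has a school of $S_j$ below it, all its schools belong to $S_{\max\{i,j\}}$. This node contributes $4n_v/4^{i-1}$ in (L2). Hence $S_j$ lies on a walk of length at most

$$\sum_{i=1}^J\lambda_i\,4^{2-i}\,2^{\max\{i,j\}}T\le C\,2^jT,\qquad\text{where } C=\Big\lceil16\sum_{i\ge1}\lambda_i2^{-i}\Big\rceil<\infty.$$

Each school of $S_j\setminus S_{j-1}$ has $H/4^j$ routes, where $S_{-1}=\emptyset$. Convoys serve these schools with $(C+1)2^j\cdot H/4^j$ buses. Summing over $j$ gives

$$Z\le2(C+1)H.\tag{8}$$

*Common start times need $\Omega(kH)$ buses.* Fix $t$. For a uniformly random school $s$, let $e^{(j)}$ be its cell at the beginning of round $j$, and let $e^{(0)}$ be its leaf cell. Put $\gamma_j=\mathbb E[g(A_j(s),e^{(j)})]$.

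A leaf cell has $\theta=1$, and each final survivor has $H$ conflicting routes there. Thus $\gamma_0=1$. Round $j$ satisfies the conditions of Lemma 2 with $\Gamma=4^j$. Therefore

$$\gamma_J\ge1-\sum_{j\ge1}5\sqrt{\frac{j\ln4}{400j^5}}=1-\frac{\sqrt{\ln4}}{4}\sum_{j\ge1}\frac1{j^2}>\frac12.$$

Since $A_J(s)=\Pi$, averaging (3) over the scenarios gives

$$\frac1k\sum_{\pi\in\Pi}z_\pi(t)\ge\frac{Hn}{2T}=\frac{kH}{2k_0}.\tag{9}$$

Together, (8) and (9) prove the theorem. $\square$

The bound (9) holds for the average scenario, so it adds up over far-apart copies of the instance. The price therefore remains $\Omega(k)$ when $Z$ is arbitrarily large compared with $R_{max}\log(kT)$. In that regime, Proposition 1 gives $2+o(1)$ for constant transition times.

We next consider linear relaxations. As in [14], let $y_{s,\tau}$ indicate that school $s$ starts at time $\tau$. Let $P_\pi$ be the convex hull of the pairs $(y,z)$ in which $y$ encodes start times $t$ and $z\ge z_\pi(t)$. Define

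$$z^*=\min\{z:(y,z)\in P_\pi\text{ for all }\pi\in\Pi\}.$$

This is the strongest linear relaxation in which the scenarios share only $y$ and $z$.

**Corollary 1 (Integrality Gap).** *The instances of Theorem 1 satisfy $OPT_{rob}\ge(c/2)\,k\,z^*$.*

**Proof.** Take an optimal schedule for scenario $\pi$, and shift all its times by the same amount modulo $T$. The routes of each bus split into at most two runs, each shifted rigidly, so $2Z$ buses suffice. Averaging over the $T$ shifts shows that $P_\pi$ contains the point with $y\equiv1/T$ and $z=2Z$. This point is the same for every $\pi$, so $z^*\le2Z$. $\square$

## 5. Uncertainty in Route Lengths

Theorem 1 uses schools with many routes. We now show that changes in route lengths alone are almost as costly, but cannot produce a linear price.

### 5.1 Lower Bound

**Theorem 2.** *For all sufficiently large $k$, some instance on the $L_1$ grid has exactly one loop per school in every scenario, $Z\le6$, and $OPT_{rob}=\Omega(k/\log^2k)$.*

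**Proof of Theorem 2.** Let $\lambda$ be the least power of two that is at least $100\ln k$. Let $H$ be the largest power of two with $\lambda^2H\le k$. We construct $\lambda^2H$ scenarios, and repeat some of them afterwards to reach $k$.

Play one round with parameters $\lambda$ and $q=H$, so that each team is a single scenario. Put $\lambda H$ schools at each leaf, and set $\delta_v=n_v/\lambda$ and $T=n$. The loop of a school has length $H$ in the scenarios that survive at its leaf, and length 1 in the others.

A scenario survives at a $1/H$ fraction of the schools, so its routes have total length at most $2n$. By (L2), all schools lie on a walk of length at most $\lambda\cdot4n/\lambda=4n$. Convoys give $Z\le6$.

Now fix common start times. A leaf has scale $H$. For a survivor $\pi$, all routes in a leaf cell $e$ therefore conflict, so $w_\pi(e)=|e|=H\theta(e)$ and $g_\pi(e)=1$. Lemma 2 applies with $\Gamma=k$, and its error term is at most $1/2$. By (3), the average scenario needs at least $H/2=\Omega(k/\log^2k)$ buses. $\square$

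### 5.2 A Grouping Algorithm

**Theorem 3.** *In any metric, if every school has at least one route in every scenario, then $OPT_{rob}=O(R_{max}\,Z\,k/\log k)$.*

The algorithm reserves for each school a $1/\Theta(\log k)$ fraction of its route length summed over all scenarios. Few scenarios exceed this allowance. Schools at which similar sets of scenarios exceed it are scheduled together, so that each scenario needs extra buses in only a small part of the schedule.

Let $p_s^\pi$ be the length of the longest route of $s$ in scenario $\pi$, truncated at $T$. By (1), $\sum_sp_s^\pi\le2ZT$. Put

$$D=\max\{1,\lfloor(\ln k)/14\rfloor\},\qquad u_s=\Big\lceil\frac1D\sum_\pi p_s^\pi\Big\rceil.$$

Since $\sum_\pi p_s^\pi\ge k\ge D$, we have $\sum_su_s\le4kZT/D$.

For each *level* $i\ge0$ with $2^i<D$, partition $\Pi$ into $D4^i$ groups of size at most $2k/(D4^i)$. This is possible because $D^3\le k$. School $s$ *marks* a group of level $i$ if the group contains a scenario $\sigma$ with $p_s^\sigma>2^iu_s$. The *pattern* of $s$ is the list of groups that it marks at each level.

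**Algorithm 1 (Grouping Algorithm)**

Step 1: divide the schools into at most $Z$ sequences, each with total distance at most $T$ between consecutive schools.

Step 2: split each sequence into *classes* of schools with the same pattern, keeping their order.

Step 3: process each class in order, giving each school a position $x_s$ and intervals $I_i(s)=[x_s,x_s+2^{i+2}u_s)$ for all $i\ge0$. The first school has position 0. The school $s'$ after $s$ takes the least integer $x\ge x_s+2d(s,s')$ that, for every $i$, lies in fewer than $4^i$ of the intervals $I_i$ already placed in the class.

Step 4: set $t_s=T-(x_s\bmod T)$, and let all routes of $s$ arrive at $t_s$.

For Step 1, take an optimal schedule for any one scenario, keep one route per school, and read off the buses. Using a constant-factor approximation for covering points by paths of bounded length [1] instead makes the algorithm polynomial, and changes only the constants below.

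**Proof of Theorem 3.** Fewer than $D/2^i$ scenarios have $p_s^\sigma>2^iu_s$, so $s$ marks at most $D/2^i$ of the $D4^i$ groups of level $i$. The number of patterns is therefore at most

$$\prod_{i\ge0}(\mathrm e\,8^i)^{D/2^i}\le \exp(7D).$$

This is at most $\sqrt k$ if $D\ge2$, and there is only one pattern if $D=1$. Hence there are at most $Z\sqrt k$ classes.

Consider a class with $U=\sum u_s$. The intervals $I_i$ have total length $2^{i+2}U$, so Step 3 rejects at most $\sum_{i\ge0}2^{i+2}U/4^i=8U$ integers in all. Every position is thus at most $2T+8U$. Grouping the schools by $\lfloor x_s/T\rfloor$ divides the class into at most $3+8U/T$ *segments*.

Fix a scenario $\pi$. Let $i(s)=0$ if $s$ marks no group containing $\pi$. Otherwise, let $i(s)$ be one more than the highest level at which it marks such a group. Then $i(s)$ is constant on each class, and $2^{i(s)}\le2D$. Also

$$p_s^\pi\le2^{i(s)}u_s,$$

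because either $2^{i(s)}\ge D$, or the group of level $i(s)$ that contains $\pi$ is unmarked.

Consider a class whose common value of $i(s)$ is $i$. Positions are nondecreasing, so by Step 3 no point lies in more than $4^i$ of its intervals $I_i$. Color its schools with $4^i$ colors so that intervals of the same color are disjoint. If $s$ and $s'$ have the same color and segment, and $x_s<x_{s'}$, then

$$t_s-t_{s'}=x_{s'}-x_s\ge\max\{2d(s,s'),\,4p_s^\pi\}\ge d(s,s')+2p_s^\pi.$$

In particular $p_s^\pi<T$, so it was not truncated. Every route $j$ of $s$ satisfies $d(s',a_j)+r_j\le d(s,s')+2p_s^\pi$, and can therefore follow any route of $s'$. Thus $R_{max}$ buses serve each color in each segment. Summing over classes gives

$$z_\pi(t)\le R_{max}\Big(12D^2Z\sqrt k+\frac8T\sum_s4^{i(s)}u_s\Big).\tag{10}$$

If $s$ marks the group of level $i$ that contains $\pi$, then $u_s\le2^{-i}\sum_\sigma p_s^\sigma$, where $\sigma$ ranges over that group. The sum of $u_s$ over such schools is at most $2^{-i}\cdot\frac{2k}{D4^i}\cdot2ZT$. Hence

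$$\sum_s4^{i(s)}u_s\le\frac{4kZT}{D}+\sum_{i\ge0}4^{i+1}\,\frac{4kZT}{D\,8^i}=\frac{36kZT}{D}.$$

Substituting in (10), we obtain $z_\pi(t)\le R_{max}Z\,(12D^2\sqrt k+288k/D)=O(R_{max}Zk/\log k)$ for every $\pi$. $\square$

## 6. Discussion

The cost of common start times depends strongly on the transition model. With constant transition times, a large district loses at most a factor of about two. With distances in a planar grid, the worst-case loss is linear in the number of scenarios when route counts vary, and nearly linear when only route lengths vary. Corollary 1 shows that stronger formulations of the individual scenarios cannot detect this loss. A formulation with a sublinear gap needs inequalities or variables that involve several scenarios together.

These are worst-case results. The constant in Theorem 1 is very small, and the instances have quasi-polynomial size in $k$, so the theorem does not predict the cost in a typical district. It also does not show that $OPT_{rob}$ is hard to approximate by other methods.

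Two questions remain for future research. The first is the exact order of the price between $k/\log^2k$ and $k/\log k$ for schools with one route. The second is whether a relaxation that couples scenarios can approximate $OPT_{rob}$ within a factor much smaller than $k$.
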